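\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[The linear Kawahara equation on the half-line]{Short proofs of the approximation and half-line control theorems for the linear Kawahara equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Capistrano-Filho, de Sousa and Gallego obtained an approximation theorem for the Kawahara operator and deduced exact controllability of the linear equation on $(0,+\infty)$. Their solutions are locally square integrable, with no prescribed boundary values and no growth restriction at intermediate times. We prove each of these two theorems by one explicit formula. The tools are a Volterra series and two elementary smoothing estimates, and no Carleman estimate, observability inequality or unique continuation theorem is used. The control result is obtained for data in $H^s(0,+\infty)$ for every $s\geq-2$, which contains the earlier range.
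\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem set}
The Kawahara equation \cite{Kawahara}
\[
u_t+u_x+u_{xxx}-u_{xxxxx}+uu_x=0
\]
models long waves for which third-order and fifth-order dispersion are of comparable size. This note concerns its linear part,
\begin{equation}\label{P}
P=\partial_t-Q,\qquad Q=\partial_x^5-\partial_x^3-\partial_x,
\end{equation}
and the following control problem, in which the boundary values at $x=0$ are left free.

\medskip
\noindent\textbf{Problem $\mathcal A$.} \textit{Given $T>0$ and two states $u_0$, $u_T$ on $(0,+\infty)$, can one solve $Pu=0$ in $(0,T)\times(0,+\infty)$ with $u(0,\cdot)=u_0$ and $u(T,\cdot)=u_T$?}
\medskip

Capistrano-Filho, de Sousa and Gallego \cite{CSG} answered this question affirmatively by an indirect argument. Our purpose is to write down a solution directly.

\subsection{Historical background}
On a bounded interval, boundary controls for fifth-order equations were studied in \cite{GG}, and internal controls in \cite{CG}. On unbounded intervals, \cite{CSG0} constructs controls for which the solution satisfies an integral condition.

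The model for Problem $\mathcal A$ is Rosier's work \cite{Rosier} on the linear Korteweg--de Vries (KdV) equation on the half-line. He showed that exact controllability fails among solutions of bounded energy and holds among locally square integrable ones. His scheme was adapted to the KdV--Burgers equation in \cite{Gallego} and to \eqref{P} in \cite{CSG}. In the latter paper, a global Carleman estimate is used to solve $Pv=f$ on bounded intervals with control of the support in time. This is combined with a duality argument, Holmgren's theorem and an observability inequality of Ingham type to give an approximation theorem. An exhaustion of the line and the well-posedness theory on the half-line (see \cite{CK}) then yield controllability.

A different method goes back to Jones \cite{Jones}, Littman \cite{Littman}, and Littman and Taylor \cite{LT}. One lets the equation smooth the data, cuts off in time by a Gevrey function, and solves a Cauchy problem in the variable $x$. In the form of the flatness approach, it has been applied on bounded intervals to the linear KdV equation by Martin, Rivas, Rosier and Rouchon \cite{MRRR}, and to \eqref{P} by Capistrano-Filho and da Silva \cite{CS}. Kalmes \cite{Kalmes}, following an idea of Langenbruch, uses such a cut-off to construct solutions supported in a slab. Our proofs belong to this second line of work.

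\subsection{Main results}
For an open set $\Omega\subset\R^2$, let $\G(\Omega)$ be the space of functions $f\in C^\infty(\Omega)$ that are Gevrey of order two in time. By this we mean that for every compact $K\subset\Omega$ and every integer $k\geq0$ there is $C>0$ such that
\begin{equation}\label{G}
|\partial_t^j\partial_x^kf|\leq C^{j+1}(j!)^2\quad\text{on }K,\text{ for all }j\geq0.
\end{equation}
As usual, $H^s(0,+\infty)$ is the space of restrictions of elements of $H^s(\R)$, with the quotient norm. Equations are understood in the sense of distributions, and supports are relative to the domain of the function.

Our tool is the following version of the classical solvability of the Cauchy problem in $x$.

\begin{proposition}\label{inverse}
For every $f\in\G(\R^2)$ there is a continuous function $Vf$ on $\R^2$, given by the series \eqref{V}, with the following properties.
\begin{itemize}
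\item[(a)] $P(Vf)=f$ in $\R^2$.
\item[(b)] If $f=0$ on $I\times J$, where $I\subset\R$ is open and $J$ is an open interval containing $0$, then $Vf=0$ on $I\times J$.
\end{itemize}
\end{proposition}

Its first consequence is the approximation theorem.

\begin{theorem}\label{approx}
Let $0<l<L$ and $0<t_1<t_2<T$. Suppose that $u\in L^2((0,T)\times(-L,L))$ satisfies $Pu=0$ and $\supp u\subset[t_1,t_2]\times(-L,L)$. Then for every $\epsilon>0$ there is $v\in C(\R^2)$ such that
\[
Pv=0\ \text{ in }\R^2,\qquad \supp v\subset[t_1-\epsilon,t_2+\epsilon]\times\R,\qquad
\|v-u\|_{L^2((0,T)\times(-l,l))}<\epsilon.
\]
\end{theorem}

Taking $L=n$ and $l=n-1$, and restricting $v$ to $(0,T)\times(-n-1,n+1)$, gives \cite[Theorem 1.2]{CSG}. The second consequence solves Problem $\mathcal A$.

\begin{theorem}\label{control}
Let $0<\epsilon<T/2$, $s\geq-2$ and $u_0,u_T\in H^s(0,+\infty)$. Then there is
\[
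u\in L^2_{\rm loc}([0,T]\times[0,+\infty))\cap C([0,\epsilon];H^s(0,+\infty))\cap C([T-\epsilon,T];H^s(0,+\infty))
\]
such that
\[
\begin{cases}
u_t+u_x+u_{xxx}-u_{xxxxx}=0&\text{in }\mathcal D'((0,T)\times(0,+\infty)),\\
u(0,\cdot)=u_0,\quad u(T,\cdot)=u_T&\text{in }(0,+\infty).
\end{cases}
\]
\end{theorem}

This contains \cite[Theorem 1.3]{CSG}, where $s\in(-\frac74,\frac52)\setminus\{\frac12,\frac32\}$.

\subsection{Final comments and outline}
\begin{remarks}
We compare the argument with earlier ones and describe its scope.
\begin{itemize}
\item[i.] The proof of Theorem \ref{control} rests on one observation. After subtracting the free evolution of $u_0$, it suffices to reach a single state from rest. This state matters only for $x>0$, so it can be taken to vanish for $x<-1$. Its \emph{backward} evolution is then Gevrey in time, without any additional decay at $+\infty$. Hence the cut-off method applies on the whole half-line at once, and neither Theorem \ref{approx} nor an exhaustion is needed.
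\item[ii.] The ingredients taken separately are known in substance. The Volterra iteration of Section \ref{sec3} is the one that produces the generating functions in \cite{MRRR,CS}. Lemma \ref{gevrey} uses Kato's exponential weight \cite{Kato}, which also appears for the final state in \cite{Rosier}. Lemma \ref{local} is the local smoothing effect of Kenig, Ponce and Vega \cite{KPV}. All three are proved in full below.
\item[iii.] As in \cite{CSG,Rosier}, the equation is linear, and no bound on $u(t,x)$ as $x\to+\infty$ is asserted for $\epsilon<t<T-\epsilon$.
\item[iv.] We neither use nor reprove the auxiliary results of \cite{CSG}, among them the Carleman estimate \cite[Theorem 1.1]{CSG}. In the arXiv version, that estimate bounds a weighted norm of $q$ by one of $Pq$ under the sole boundary conditions $q=q_x=0$ at $x=\pm L$, and in this form it cannot hold. Indeed, the solutions of $Qy=0$ form a space of dimension five, so some $y\neq0$ satisfies these four conditions, and $q(t,x)=y(x)$ has $Pq=0$. This example does not affect the estimate for functions with more vanishing traces.
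\end{itemize}
\end{remarks}

Section \ref{sec2} contains the cut-off functions and the two smoothing lemmas. Proposition \ref{inverse} is proved in Section \ref{sec3}, Theorem \ref{approx} in Section \ref{sec4}, and Theorem \ref{control} in Section \ref{sec5}.

\section{Preliminaries}\label{sec2}

\subsection{Gevrey cut-off functions}
Membership in $\G(\Omega)$ is a local property, and it is preserved by $\partial_t$ and $\partial_x$. It is also preserved by products, by Leibniz's rule and the inequality $\binom jm(m!)^2((j-m)!)^2\leq(j!)^2$.

Let $\gamma(t)=e^{-1/t}$ for $t>0$ and $\gamma(t)=0$ for $t\leq 0$. For $t>0$ we have $\operatorname{Re}(1/\zeta)\geq2/(3t)$ on the circle $|\zeta-t|=t/2$, so Cauchy's inequalities give
\[
|\gamma^{(j)}(t)|\leq j!\,(2/t)^je^{-2/(3t)}\leq3^j(j!)^2.
\]
For $\delta>0$ put $\rho_\delta(t)=c_\delta\,\gamma(\delta+t)\gamma(\delta-t)$, with $c_\delta$ chosen so that $\int\rho_\delta=1$. Then $\rho_\delta\geq0$, $\supp\rho_\delta=[-\delta,\delta]$, and $(t,x)\mapsto\rho_\delta(t)$ belongs to $\G(\R^2)$.

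\subsection{Two smoothing lemmas}
Write $\widehat g(\xi)=\int e^{-ix\xi}g(x)\,dx$ and define
\[
\widehat{S(t)g}(\xi)=e^{itp(\xi)}\widehat g(\xi),\qquad p(\xi)=\xi^5+\xi^3-\xi.
\]
Then $S$ is a strongly continuous unitary group on every $H^s(\R)$. Since $Qe^{ix\xi}=ip(\xi)e^{ix\xi}$, we have $P(S(\cdot)g)=0$ in $\R^2$. Fix $\beta\in C^\infty(\R)$ with $\beta(x)=0$ for $x\leq-1$ and $\beta(x)=1$ for $x\geq0$.

\begin{lemma}\label{gevrey}
If $s\in\R$ and $g\in H^s(\R)$, then $z=S(\cdot)(\beta g)$ belongs to $\G((-\infty,0)\times\R)$.
\end{lemma}

\begin{proof}
The functions $\beta$ and $e^{-x}\beta$ are bounded together with each of their derivatives, so multiplication by either is continuous on $H^s(\R)$. Put $h=e^{-x}\beta g\in H^s(\R)$. For $\xi\in\R$ and $0\leq\eta\leq1$,
\[
-\operatorname{Im}p(\xi-i\eta)=\eta\left(5\xi^4+(3-10\eta^2)\xi^2+\eta^4-\eta^2-1\right)\geq\eta(\xi^4-5),
\]
and therefore
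\begin{equation}\label{decay}
|e^{itp(\xi-i\eta)}|\leq e^{-|t|\eta(\xi^4-5)}\qquad\text{for }t<0.
\end{equation}
We claim that, for $t<0$,
\begin{equation}\label{shift}
z(t,x)=\frac1{2\pi}\int_\R e^{ix(\xi-i)+itp(\xi-i)}\,\widehat h(\xi)\,d\xi.
\end{equation}
If $g\in C_c^\infty(\R)$, then $\widehat{\beta g}$ is entire and rapidly decreasing in horizontal strips, and $\widehat{\beta g}(\xi-i)=\widehat h(\xi)$. By \eqref{decay}, we may move the path in the Fourier inversion formula for $z(t,\cdot)$ from $\R$ to $\R-i$, which gives \eqref{shift}. For fixed $t<0$, both sides of \eqref{shift} depend continuously on $g\in H^s(\R)$ as elements of $\mathcal D'(\R)$; for the right side, use \eqref{decay} and the Cauchy--Schwarz inequality. The claim follows by density.

Now differentiate \eqref{shift} under the integral sign. We use the bound $a^j\leq(j!)^2e^{2\sqrt a}$, which is the square of $(\sqrt a)^j\leq j!\,e^{\sqrt a}$, with $a=|p(\xi-i)|$. On a compact set $K\subset\{t\leq-c\}$, where $c>0$, this gives
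\[
|\partial_t^j\partial_x^kz|\leq C_K\,(j!)^2\int_\R(1+|\xi|)^k\,e^{2|p(\xi-i)|^{1/2}-c\,\xi^4}\,|\widehat h(\xi)|\,d\xi.
\]
The integral does not depend on $j$. It is finite because $|p(\xi-i)|^{1/2}=O(|\xi|^{5/2})$ at infinity and $h\in H^s(\R)$.
\end{proof}

The next lemma is needed only when $s<0$.

\begin{lemma}\label{local}
If $g\in H^{-2}(\R)$, then $S(\cdot)g\in L^2_{\rm loc}(\R^2)$.
\end{lemma}

\begin{proof}
The frequencies $|\xi|\leq1$ contribute a bounded function, so we may assume that $\widehat g$ vanishes there. On $E=\{|\xi|>1\}$ we have $p'(\xi)\geq5\xi^4$, and $p(\pm1)=\pm1$, so $p$ is injective on $E$. If $\widehat g\in C_c^\infty(E)$, the substitution $\tau=p(\xi)$ and Plancherel's theorem in $t$ give, for every $x$,
\[
\int_\R|S(t)g(x)|^2\,dt=\frac1{2\pi}\int_E\frac{|\widehat g(\xi)|^2}{p'(\xi)}\,d\xi\leq C\|g\|_{H^{-2}(\R)}^2.
\]
Integrate over a bounded interval in $x$ and conclude by density.
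\end{proof}

\section{A right inverse of the Kawahara operator}\label{sec3}

Let $\kappa(x)$ be the solution of the ordinary differential equation $Q\kappa=0$ with $\kappa(0)=\kappa'(0)=\kappa''(0)=\kappa'''(0)=0$ and $\kappa^{(4)}(0)=1$. For $f\in C^\infty(\R^2)$ set
\[
Rf(t,x)=\int_0^x\kappa(x-y)f(t,y)\,dy.
\]
Then $Rf$ is smooth, $QRf=f$, and $R$ commutes with $\partial_t$. For $f\in\G(\R^2)$ we define
\begin{equation}\label{V}
Vf=-\sum_{j\geq0}R^{j+1}\partial_t^jf.
\end{equation}

\subsection{Proof of Proposition \ref{inverse}}
Fix $r>0$. By Taylor's formula there is $M>0$ with $|\kappa(x)|\leq Mx^4/4!$ for $|x|\leq r$. Since
\[
\int_0^{|x|}\frac{(|x|-y)^4}{4!}\,\frac{y^{5m}}{(5m)!}\,dy=\frac{|x|^{5m+5}}{(5m+5)!},
\]
induction on $m$, starting from \eqref{G}, gives
\[
|R^m\partial_t^jf(t,x)|\leq\frac{M^m|x|^{5m}}{(5m)!}\,C^{j+1}(j!)^2\qquad\text{on }[-r,r]^2.
\]
Recall that $(5j)!\geq(j!)^5$. The case $m=j+1$ shows that \eqref{V} converges locally uniformly, so $Vf$ is continuous. The case $m=j$ shows that $R^j\partial_t^jf\to0$ locally uniformly. Since $P=\partial_t-Q$,
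\[
P\Big(-\sum_{j=0}^{N-1}R^{j+1}\partial_t^jf\Big)=\sum_{j=0}^{N-1}\left(R^j\partial_t^jf-R^{j+1}\partial_t^{j+1}f\right)=f-R^N\partial_t^Nf,
\]
and letting $N\to\infty$ proves (a). Both $\partial_t$ and $R$ preserve the property of vanishing on $I\times J$, which proves (b). \qed

\section{Approximation theorem}\label{sec4}

\subsection{Proof of Theorem \ref{approx}}
Extend $u$ by zero to $\R^2$. As $u$ vanishes for $t\notin[t_1,t_2]$, we have $Pu=0$ in $\R\times(-L,L)$. Let $w$ be the convolution of $u$ with $\rho_\delta(t)\rho_\delta(x)$, where $0<\delta<\min(\epsilon,L-l)$ is so small that $\|w-u\|_{L^2(\R^2)}<\epsilon$. The bound
\[
|\partial_t^j\partial_x^kw|\leq\|u\|_{L^1}\|\rho_\delta^{(j)}\|_{L^\infty}\|\rho_\delta^{(k)}\|_{L^\infty}
\]
shows that $w$, and hence $Pw$, belongs to $\G(\R^2)$. Set
\[
v=w-V(Pw).
\]
By Proposition \ref{inverse}, $v$ is continuous and $Pv=0$. The function $w$ vanishes for $t\notin[t_1-\delta,t_2+\delta]$, and by (b) so does $v$. Finally, $Pw=0$ on $\R\times(-l,l)$, so (b) gives $v=w$ there. Thus $\|v-u\|_{L^2((0,T)\times(-l,l))}<\epsilon$. \qed

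\section{Application to the control problem}\label{sec5}

\subsection{Proof of Theorem \ref{control}}
Choose extensions $U_0,U_T\in H^s(\R)$ of $u_0,u_T$, and a number $0<\delta<T/2-\epsilon$. Define
\[
z(t)=S(t-T)\big[\beta\,(U_T-S(T)U_0)\big],\qquad\theta(t)=\int_{-\infty}^{t-T/2}\rho_\delta(\tau)\,d\tau.
\]
By Lemma \ref{gevrey}, $z\in\G((-\infty,T)\times\R)$. The function $\theta'(t)=\rho_\delta(t-T/2)$ has compact support in $(-\infty,T)$, so $\theta'z\in\G(\R^2)$. We may therefore set
\begin{equation}\label{formula}
u=S(\cdot)U_0+\theta z-V(\theta'z).
\end{equation}

The first two terms of \eqref{formula} lie in $L^2_{\rm loc}(\R^2)$ by Lemma \ref{local}, because $s\geq-2$, and the third is continuous. By Proposition \ref{inverse}(a),
\[
Pu=\theta'z-\theta'z=0\quad\text{in }\R^2.
\]
By Proposition \ref{inverse}(b), $V(\theta'z)$ vanishes for $|t-T/2|>\delta$. Hence
\[
u(t)=\begin{cases}
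S(t)U_0&\text{for }t<T/2-\delta,\\
S(t)U_0+z(t)&\text{for }t>T/2+\delta.
\end{cases}
\]
In particular, $u$ is continuous with values in $H^s(\R)$ on $[0,\epsilon]$ and on $[T-\epsilon,T]$, and
\[
u(0)=U_0,\qquad u(T)=\beta U_T+(1-\beta)S(T)U_0.
\]
Since $\beta=1$ on $(0,+\infty)$, the restriction of $u$ to $[0,T]\times(0,+\infty)$ has all the required properties. \qed

\end{document}
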